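\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal Performance Bounds with Batched Curvature\\ for Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Zhang, Chong, and Pezeshki gave the bound $1/(1+c_k)$ for maximizing a polymatroid set function over a matroid with the $k$-batch greedy strategy, where $c_k$ is the total $k$-batch curvature. We give a randomized strategy with ratio $1-c_k/e-\eps$ on every matroid. For fixed $\eps$, it runs in time $2^{O(k)}\mathrm{poly}(n)$ on $n$ elements. Because $c_k$ is at most the total curvature $c_1$, and can be much smaller, this also strengthens the bound $1-c_1/e-\eps$ of Sviridenko, Vondr\'ak, and Ward. In the value oracle model, neither the ratio nor the exponential dependence on $k$ can be improved. We then show that polynomial time suffices to beat $1/(1+c_k)$ for all batch sizes at once. If an optimal solution, regarded as one batch, has curvature at most $c$, then the optimal polynomial-time ratio is $1-c/2$ for $c\le1/2$ and $1-c^{1/(1-c)}$ for $c\ge1/2$. Two examples compare the new bounds with the earlier ones.

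\medskip\noindent\textbf{Keywords} Approximation $\cdot$ Batched curvature $\cdot$ Matroid $\cdot$ Query complexity $\cdot$ Submodular

\noindent\textbf{Mathematics Subject Classification} 90C27 $\cdot$ 90C59
\end{abstract}

\section{Introduction}

Welfare maximization, maximum coverage, and sensor placement all ask for an independent set of a matroid that maximizes a nondecreasing submodular function (see, e.g., \cite{CCPV,NWF}). The problem is NP-hard, and the quality of the available approximations depends on how far the objective is from being additive. The usual measure of this distance is the total curvature \cite{CC}: the largest fraction of its value that one element loses when all the other elements are present.

Liu \emph{et al.}~\cite{LZCP} measured this loss for batches of a given size. The resulting total batched curvature never exceeds the total curvature. They used it to bound the batched greedy strategy, which adds the best feasible batch at each stage, and gave a harmonic bound for general matroids and an exponential bound for uniform matroids. For batches of size one, Sviridenko \emph{et al.}~\cite{SVW} determined the best ratio attainable by any efficient strategy. To our knowledge, the corresponding question for larger batches has remained open.

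Our main contribution is to answer this question: the bound of \cite{SVW} holds with the total curvature replaced by the total batched curvature. The batch size enters the running time through a factor that does not depend on the ground set, whereas exhaustive search over batches puts it in the exponent of the size of the ground set. The improvement requires a new strategy, because batched greedy itself can perform as poorly as its harmonic bound.

The argument of \cite{SVW} does not carry over directly. It splits off an additive function, whose weights are the increments of single elements on top of all the others. These weights can all vanish while the batched curvature is small. When the rank is large relative to the batch size, we restore them by deleting a few elements at random. When the rank is small, we use a new inequality that compares a fractional solution with the increment of an entire set, and we branch on the large coordinates of that solution.

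Section~\ref{sec:pre} contains definitions, earlier results, and standard tools. In Section~\ref{sec:main}, we describe the strategies and prove the main bound (Theorem~\ref{thm:main}), a polynomial-time bound for all batch sizes (Theorem~\ref{thm:poly}), and the matching impossibility results (Theorem~\ref{thm:lower}). Section~\ref{sec:ex} gives examples, and Section~\ref{sec:open} lists what remains open.

\section{Preliminaries}\label{sec:pre}

\subsection{Polymatroid Set Functions and Batched Curvature}

Let $(X,\I)$ be a matroid of rank $K\ge1$ with $|X|=n$. Let $f:2^X\to\mathbb{R}$ be a \emph{polymatroid set function}, that is, a nondecreasing submodular function with $f(\emptyset)=0$. We consider the problem
\begin{equation}\label{eq:problem}
\text{maximize } f(S),\qquad\text{subject to } S\in\I .
\end{equation}
Throughout, $O$ is any optimal solution with $|O|=K$, and we assume that $f(O)>0$. A randomized strategy \emph{achieves the ratio} $\rho$ if its output $S\in\I$ satisfies $\E f(S)\ge\rho f(O)$. In running times, we charge unit cost for a value query, an independence query, a uniform random number, and an operation on real numbers, including powers.

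Write $\varrho_I(A)=f(A\cup I)-f(A)$ and $\varrho_i=\varrho_{\{i\}}$, so that $\varrho_i(A)=0$ for $i\in A$. Put
\[
f^*(I)=\varrho_I(X\setminus I)=f(X)-f(X\setminus I).
\]
The function $f^*$ is supermodular, and $0\le f^*\le f$. For $1\le k\le K$, the \emph{total $k$-batch curvature} $c_k$ of \cite{LZCP} is the least $c\ge0$ such that
\[
f^*(I)\ge(1-c)f(I)\qquad\text{whenever } |I|=k .
\]
Thus $c_1$ is the total curvature. We also use the curvature of the single batch $O$, namely
\[
c_O=1-f^*(O)/f(O).
\]

Our strategies first delete the loops of the matroid. This can only increase $f^*$ on the remaining sets, so no curvature increases. Afterwards, $\nu:=\max_i f(\{i\})\le f(O)$.

The \emph{contraction} by $A\in\I$ is the instance on $X\setminus A$ with objective $f_A(I)=\varrho_I(A)$, in which $I$ is feasible iff $A\cup I\in\I$. On subsets of $X\setminus A$, we have
\begin{equation}\label{eq:contract}
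f_A\le f\qquad\text{and}\qquad (f_A)^*=f^* .
\end{equation}

\subsection{Review of Previous Work}

The greedy strategy achieves $1-1/e$ on uniform matroids \cite{NWF}, and the continuous greedy strategy does so on all matroids \cite{CCPV}. Conforti and Cornu\'ejols \cite{CC} proved the greedy bounds $1/(1+c_1)$ for general matroids and $(1-e^{-c_1})/c_1$ for uniform matroids. Vondr\'ak \cite{V10} obtained the latter ratio on all matroids. His ``curvature with respect to the optimum'' controls the increments of all sets on top of $O$, and is a different quantity from $c_O$.

Under a cardinality constraint, Soma and Yoshida \cite{SY} refined the bound of \cite{SVW} for objectives given with a decomposition that has an $\mathrm{M}^\natural$-concave part. Pedramfar and Aggarwal \cite{PA26} recently attained $1-c_1/e-\eps$ with queries on independent sets only. Neagu \emph{et al.}~\cite{NPA} gave exact curvature bounds for another batch rule, which takes the elements with the largest individual gains. None of these bounds is in terms of $c_k$ for $k>1$.

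Several of our tools are known. Maximizing through averaged gradients goes back to the non-oblivious methods of \cite{FW,ZDCHY}. The passage from a linear comparison inequality to an algorithm follows \cite{PA24,Z}. Random arrival times resemble the Poisson clocks of \cite{CCPV07} and the measured continuous greedy process of \cite{FNS}. The function
\[
\psi(x)=1-(1-x)^{1/x}\quad(0<x\le1),\qquad \psi(0)=1-1/e,
\]
which we use throughout, appears in \cite{FNS,FSS} as a ratio depending on the density of the constraint.

\subsection{Known Performance Bounds in Terms of Curvature}

We state the two results that we improve. Our proofs do not depend on them.

\begin{theorem}[\cite{LZCP}]\label{thm:old}
Write $K=kl+m$ with $0<m\le k$. The $k$-batch greedy strategy achieves the ratio $1/(1+c_k)$ on every matroid. On a uniform matroid, it achieves
\begin{equation}\label{eq:oldexp}
\frac1{c_k}\left(1-\Big(1-\frac{c_k}{l+1}\frac mk\Big)\Big(1-\frac{c_k}{l+1}\Big)^{l}\right).
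\end{equation}
\end{theorem}

\begin{theorem}[\cite{SVW}]\label{thm:svw}
For every $\eps>0$, a randomized polynomial-time algorithm achieves the ratio $1-c_1/e-\eps$ on every matroid.
\end{theorem}

\subsection{Properties of Submodular Functions}

The first lemma is standard averaging, together with the monotonicity of $c_k$ from \cite{LZCP}.

\begin{lemma}\label{lem:avg}
If $I$ is a uniformly random $j$-element subset of a nonempty set $B$, then
\[
\E f(I)\ge\frac j{|B|}f(B)\qquad\text{and}\qquad \E f^*(I)\le\frac j{|B|}f^*(B).
\]
Hence $f^*(B)\ge(1-c_k)f(B)$ whenever $|B|\ge k$, and $c_O\le c_K\le\dots\le c_1$.
\end{lemma}

\begin{proof}
Add the elements of $B$ in uniformly random order. The expected increments of $f$ are nonincreasing, and those of $f^*$ are nondecreasing. This gives both inequalities. For the last assertion, take $j=k$ and use $\E f^*(I)\ge(1-c_k)\E f(I)$.
\end{proof}

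The \emph{multilinear extension} of $f$ is $F(x)=\E f(W)$, where $W$ contains each $i$ independently with probability $x_i$. Its partial derivatives $\partial_iF(x)=\E\varrho_i(W\setminus\{i\})$ are nonnegative and nonincreasing in every coordinate. Let $P$ be the convex hull of the vectors $\one_B$, $B\in\I$. We use two known facts. Euclidean projection onto $P$ takes polynomial time, being a separable quadratic problem over a polymatroid \cite{Fuj,Gro}. Randomized pipage rounding turns any $x\in P$, in polynomial time, into $S\in\I$ with $\E f(S)\ge F(x)$ \cite{CCPV,V13}.

A \emph{direction} assigns to each $x\in P$ a random vector $G(x)\in[0,2\nu]^X$ that can be sampled in polynomial time. We write $g(x)=\E G(x)$. For an accuracy $\delta>0$, the \emph{ascent along $G$} is the following procedure. Set $N=\lceil4n^2/\delta^2\rceil$, $\lambda=1/(2\nu\sqrt N)$, and $x^1=0$. Let $x^{j+1}$ be the projection of $x^j+\lambda G(x^j)$ onto $P$, using a fresh sample each time. Choose $x$ uniformly from $x^1,\dots,x^N$, round it to $S$, and return $(x,S)$.

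\begin{lemma}[cf.~\cite{PA24,Z}]\label{lem:ascent}
For every $B\in\I$, the output of the ascent satisfies
\[
\E f(S)\ge\E\big[F(x)+\langle g(x),\one_B-x\rangle\big]-\delta\nu .
\]
\end{lemma}

\begin{proof}
Projection does not increase the distance to $\one_B$, so
\[
\|x^{j+1}-\one_B\|^2\le\|x^j-\one_B\|^2-2\lambda\langle G(x^j),\one_B-x^j\rangle+4\lambda^2n\nu^2 .
\]
Summing and taking expectations gives $\E\langle g(x),\one_B-x\rangle\le n/(2\lambda N)+2\lambda n\nu^2\le\delta\nu$. Finally, $\E f(S)\ge\E F(x)$.
\end{proof}

When we run the ascent on a restriction or a contraction, we keep the original $n$ and $\nu$.

\section{Main Results}\label{sec:main}

We first define the strategies. We then bound their performance in terms of $c_k$, turn to polynomial time for unrestricted $k$, and prove that the bounds are tight.

\subsection{Sampling and Branching Strategies}

For scalars $x\in[0,1]$ and $\sigma\in[0,\psi(x)]$, define a function $\tau_{x,\sigma}$ on $[0,1]$ as follows. If $x=0$, let $\tau_{x,\sigma}\equiv\sigma$. If $x>0$ and $\sigma\le x$, let $\tau_{x,\sigma}\equiv0$. Otherwise $0<x<\sigma<1$, and we let
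\begin{equation}\label{eq:tau}
\tau_{x,\sigma}(u)=(1-\sigma)\Big((1-\min\{u,y\})^{-1/x}-1\Big),\qquad
y=1-\Big(\frac{1-\sigma}{1-x}\Big)^{x/(1-x)} .
\end{equation}

Now let $x\in[0,1]^X$ and $H\subseteq X$, and let $\alpha,\gamma\ge0$ with $\alpha+\gamma\le1$. Put $\gamma_i=0$ for $i\in H$ and $\gamma_i=\gamma$ otherwise. Suppose that
\begin{equation}\label{eq:adm}
\sigma_i:=\alpha+\gamma_ix_i\le\psi(x_i)\qquad\text{for all } i\in X.
\end{equation}
Draw independent uniform variables $U_i\in[0,1]$, and give $i$ the \emph{arrival time} $T_i=\tau_{x_i,\sigma_i}(U_i)$. Order $X$ by arrival time, breaking ties by a fixed order. Let $Q_i$ be the set of predecessors of $i$, and let $R_t=\{j:T_j\le t\}$. The \emph{arrival direction} of $f$ with parameters $(\alpha,\gamma,H)$ is
\[
G_i(x)=\int_0^1\varrho_i(R_t)\,dt+\gamma_i\varrho_i(Q_i).
\]
It lies in $[0,(1+\gamma)f(\{i\})]$, and the integral is a sum of at most $n+1$ terms.

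Fix $\delta\in(0,1/6]$. The \emph{sampling strategy}, intended for large rank, is as follows.

\smallskip
Step 1: Delete each element independently with probability $\delta$. Let $Y$ be the remaining set.

Step 2: Let $\ell$ be the additive function with weights $\ell_i=\varrho_i(Y\setminus\{i\})$. Let $G$ be the arrival direction of the polymatroid set function $f-\ell$ on $Y$, with parameters $(1-1/e,0,\emptyset)$.

Step 3: Run the ascent along $G+\ell$ on the restriction to $Y$, and return its set.

\smallskip
The splitting in Step 2 is that of \cite{SVW}, applied to $Y$. For small rank, put $D=\lceil1/\delta\rceil$ and $H(x)=\{i:x_i>\delta\}$. The \emph{branching strategy} makes the call $(\emptyset,1)$ and returns the best set recorded. A call $(A,j)$ is as follows.

\smallskip
Step 1: On the contraction by $A$, run the ascent along the arrival direction whose parameters at each point $z$ are $(1-1/e-\delta,\,1/e,\,H(z))$.

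Step 2: Let $(x,S)$ be the output, and record $A\cup S$.

Step 3: If $j<D$, make the call $(A\cup C,j+1)$ for every $C\subseteq H(x)$, possibly empty, with $A\cup C\in\I$.

\smallskip
Condition \eqref{eq:adm} holds in both strategies, because $\sigma_i\le1-1/e\le\psi(x_i)$.

\subsection{Performance Bounds in Terms of Total $k$-Batch Curvature}

The arrival times are chosen to have the following property.

\begin{lemma}\label{lem:time}
Let $x\in[0,1]$, $\alpha,\gamma\ge0$, $\alpha+\gamma\le1$, and $\sigma=\alpha+\gamma x\le\psi(x)$. Let $T=\tau_{x,\sigma}(U)$ with $U$ uniform on $[0,1]$. Then $0\le T\le1$ and $\E T\le\alpha$. Moreover, every bounded measurable $a\ge0$ satisfies
\begin{equation}\label{eq:time}
x\,\E\int_0^Ta(t)\,dt+\E\big[(\sigma-T)a(T)\big]\le\E\big[a(T)\one_{\{U\le x\}}\big].
\end{equation}
\end{lemma}

\begin{proof}
If $x=0$, then $T=\sigma=\alpha$ and both sides vanish. If $x>0$ and $\sigma\le x$, then $T=0$ and \eqref{eq:time} reads $\sigma a(0)\le xa(0)$.

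In the remaining case, write $\tau=\tau_{x,\sigma}$. From $(1-x)^{1/x}\le1-\sigma<1-x$, we get $0<y\le x$. Formula \eqref{eq:tau} gives
\[
x(1-u)\tau'(u)=1-\sigma+\tau(u)\quad(u<y),\qquad (1-y)(\sigma-\tau(y))=x-y .
\]
In particular, $0\le T\le\tau(y)\le\sigma$. We have $\Pr(T>\tau(u))=1-u$ for $u<y$. Substituting $t=\tau(u)$ therefore yields
\begin{align*}
x\,\E\int_0^Ta(t)\,dt&=\int_0^y(1-\sigma+\tau(u))\,a(\tau(u))\,du,\\
\E\big[(\sigma-T)a(T)\big]&=\int_0^y(\sigma-\tau(u))\,a(\tau(u))\,du+(x-y)\,a(\tau(y)).
\end{align*}
The sum is $\int_0^xa(\tau(u))\,du$, so \eqref{eq:time} holds with equality. Taking $a\equiv1$ gives $\E T=(\sigma-x)/(1-x)$, which is at most $\alpha$ because $\alpha+\gamma\le1$.
\end{proof}

The next proposition is the central inequality. Its last term involves the increment of a whole set, which is the quantity that batched curvature controls.

\begin{proposition}\label{prop:key}
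Under \eqref{eq:adm}, the mean $g$ of the arrival direction at $x$ satisfies
\[
F(x)+\langle g,\one_B-x\rangle\ge\alpha f(B)+\gamma f^*(B\setminus H)\qquad\text{for every } B\subseteq X .
\]
\end{proposition}

\begin{proof}
Let $Q_i(t)$ be the set of elements that would precede $i$ if $T_i$ were equal to $t$. This set is independent of $U_i$ and grows with $t$, and $Q_i=Q_i(T_i)$. Put $a_i(t)=\E\varrho_i(Q_i(t))$. For all but finitely many $t<T_i$, we have $R_t=Q_i(t)$, while $\varrho_i(R_t)=0$ for $t\ge T_i$. Hence
\[
g_i=\E\int_0^{T_i}a_i(t)\,dt+\gamma_i\,\E a_i(T_i).
\]

We first bound $F(x)$. For $W=\{i:U_i\le x_i\}$, submodularity gives
\[
F(x)=\E\sum_{i\in W}\varrho_i(W\cap Q_i)\ge\sum_i\E\big[a_i(T_i)\one_{\{U_i\le x_i\}}\big].
\]
By Lemma~\ref{lem:time}, the $i$th term is at least $x_ig_i+\E[(\alpha-T_i)a_i(T_i)]$. Since $\sum_i\varrho_i(Q_i)=f(X)$, we obtain
\begin{equation}\label{eq:k1}
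F(x)-\langle g,x\rangle\ge\alpha f(X)-\E\sum_iT_i\varrho_i(Q_i).
\end{equation}

We next bound $\langle g,\one_B\rangle$. For any set $A$, telescoping gives $f(X)-f(A\cup R_t)=\sum_{i:T_i>t}\varrho_i(A\cup Q_i)$. Integrate this identity over $t$ for $A=\emptyset$ and for $A=B$. With submodularity, this gives
\begin{equation}\label{eq:k2}
\sum_{i\in B}\int_0^1\varrho_i(R_t)\,dt\ge\int_0^1\varrho_B(R_t)\,dt=\sum_iT_i\varrho_i(Q_i)-\sum_iT_i\varrho_i(B\cup Q_i).
\end{equation}
The function $t\mapsto\E\varrho_i(B\cup Q_i(t))$ is nonincreasing, so its value at $T_i$ has nonpositive covariance with $T_i$. Using $\E T_i\le\alpha$, we get
\begin{equation}\label{eq:k3}
\E\sum_iT_i\varrho_i(B\cup Q_i)\le\alpha\,\E\sum_i\varrho_i(B\cup Q_i)=\alpha\big(f(X)-f(B)\big).
\end{equation}
Finally, for $C=B\setminus H$,
\begin{equation}\label{eq:k4}
\sum_{i\in B}\gamma_i\varrho_i(Q_i)\ge\gamma\sum_{i\in C}\varrho_i\big((X\setminus C)\cup Q_i\big)=\gamma f^*(C).
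\end{equation}
Inequalities \eqref{eq:k2}--\eqref{eq:k4} imply
\[
\langle g,\one_B\rangle\ge\E\sum_iT_i\varrho_i(Q_i)-\alpha f(X)+\alpha f(B)+\gamma f^*(B\setminus H).
\]
Adding \eqref{eq:k1} completes the proof.
\end{proof}

We now apply Proposition~\ref{prop:key} to each strategy.

\begin{proposition}\label{prop:sample}
The sampling strategy runs in time $\mathrm{poly}(n,1/\delta)$. For every $1\le k\le K$, it achieves the ratio
\[
1-\frac{c_k}e-2\delta-\frac{k-1}{\delta K}.
\]
\end{proposition}

\begin{proof}
The time bound is that of one ascent. Condition on $Y$, and put $B=O\cap Y$. Proposition~\ref{prop:key}, applied to $f-\ell$, gives
\[
F(x)+\langle g(x)+\ell,\one_B-x\rangle\ge(1-1/e)\big(f(B)-\ell(B)\big)+\ell(B).
\]
By Lemma~\ref{lem:avg}, $\E f(O\cap Y)\ge(1-\delta)f(O)$. Lemma~\ref{lem:ascent} therefore yields
\begin{equation}\label{eq:s1}
\E f(S)\ge(1-1/e)(1-\delta)f(O)+\tfrac1e\,\E\ell(O\cap Y)-\delta f(O).
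\end{equation}

The formula $\ell_i=\varrho_i(Y\setminus\{i\})$ makes sense for every $i\in X$, and $\ell_i$ is independent of the event $i\in Y$. Thus, with $Z=O\setminus Y$,
\[
\E\ell(O\cap Y)=\frac{1-\delta}\delta\,\E\sum_{i\in Z}\varrho_i(Y)\ge\frac{1-\delta}\delta\,\E\varrho_Z(Y)\ge\frac{1-\delta}\delta\,\E f^*(Z).
\]
Given $|Z|=j\ge k$, Lemma~\ref{lem:avg} shows that the mean of $f^*(Z)$ is at least $(1-c_k)jf(O)/K$. Since $f^*\ge0$, it is at least $(1-c_k)(j-k+1)f(O)/K$ for every $j$. As $\E|Z|=\delta K$,
\[
\E\ell(O\cap Y)\ge(1-\delta)(1-c_k)\Big(1-\frac{k-1}{\delta K}\Big)f(O).
\]
Substituting into \eqref{eq:s1} proves the claim.
\end{proof}

\begin{proposition}\label{prop:branch}
The branching strategy runs in time $(eD^2)^K\,\mathrm{poly}(n,1/\delta)$ and achieves the ratio $1-c_O/e-3\delta$.
\end{proposition}

\begin{proof}
Every $x\in P$ has $|H(x)|\le K/\delta\le KD$. In a given run, a call at depth $j$ is thus identified by a binary string of length $(j-1)KD$ with at most $K$ ones. Each depth has at most $\sum_{i\le K}\binom{KD^2}{i}\le(eD^2)^K$ calls, which gives the time bound.

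Follow the calls in which $C=O\cap H(x)$ is always chosen. Their sets satisfy $\emptyset=A_1\subseteq\dots\subseteq A_D\subseteq O$. Define $A_{D+1}$ by the same rule, and let $V_j$ be the value of the set recorded by the call $(A_j,j)$.

Write $\alpha=1-1/e-\delta$. Condition on the history before this call, and apply Lemma~\ref{lem:ascent} and Proposition~\ref{prop:key} to the contraction, with $B=O\setminus A_j$. Then $B\setminus H(x)=O\setminus A_{j+1}$. By \eqref{eq:contract},
\[
\E V_j\ge\alpha f(O)+(1-\alpha)\,\E f(A_j)+\tfrac1e\,\E f^*(O\setminus A_{j+1})-\delta f(O).
\]
Subadditivity gives
\[
f^*(O\setminus A_{j+1})=f(X)-f\big((X\setminus O)\cup A_{j+1}\big)\ge f^*(O)-f(A_{j+1}).
\]
Since $1-\alpha\ge1/e$, it follows that
\[
\E V_j\ge\Big(1-\frac{c_O}e-2\delta\Big)f(O)-\frac1e\,\E\big[f(A_{j+1})-f(A_j)\big].
\]
The differences in the last term sum to at most $f(O)$. The output has value at least the average of $V_1,\dots,V_D$, and $1/D\le\delta$.
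\end{proof}

Our main theorem follows by choosing between the two strategies.

\begin{theorem}\label{thm:main}
Let $(X,\I)$ be a matroid of rank $K$, let $f$ be a polymatroid set function, and let $1\le k\le K$ and $0<\eps\le1/2$. A randomized strategy, which need not know $c_k$, returns $S\in\I$ with
\[
\frac{\E f(S)}{f(O)}\ge1-\frac{c_k}e-\eps
\]
in time $(1/\eps)^{O(k/\eps^2)}\,\mathrm{poly}(n)$. If $k\le\eps^2K/9$, the time is $\mathrm{poly}(n,1/\eps)$. The degrees of the polynomials are absolute constants.
\end{theorem}

\begin{proof}
Set $\delta=\eps/3$. If $k\le\delta^2K$, apply Proposition~\ref{prop:sample}. Otherwise $K<9k/\eps^2$, and we apply Proposition~\ref{prop:branch} together with $c_O\le c_k$.
\end{proof}

\begin{remark}
For $k=1$, we recover Theorem~\ref{thm:svw}, and the bound $1-c_k/e$ is nondecreasing in $k$. It exceeds the harmonic bound whenever $c_k>0$, because $c_k/e<c_k/(1+c_k)$.
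\end{remark}

When there are few batches, the bound \eqref{eq:oldexp} benefits from exhaustive search over $k$-element sets. Allowing the same search, in the form of standard partial enumeration \cite{NW}, improves on it as well.

\begin{corollary}\label{cor:enum}
Let $k<K$ and $h=\min\{k,K-k\}$. With an additional factor $\binom nh$ in the running time, we achieve the ratio
\[
1-\frac{c_k}e\Big(1-\frac hK\Big)-\eps
\]
on every matroid. For $c_k>0$ and sufficiently small $\eps$, this exceeds \eqref{eq:oldexp}.
\end{corollary}

\begin{proof}
For every independent set $A$ of size $h$, apply Theorem~\ref{thm:main} to the contraction by $A$ and add $A$ to the output. Return the best result. Each contraction has rank at least $k$, and its $k$-batch curvature is at most $c_k$ by \eqref{eq:contract}. By Lemma~\ref{lem:avg}, some $A\subseteq O$ has $f(A)\ge(h/K)f(O)$. For this $A$, the expected value is at least $f(O)-(c_k/e+\eps)(f(O)-f(A))$, as required. The comparison with \eqref{eq:oldexp} is in Appendix~\ref{app:compare}.
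\end{proof}

\subsection{Polynomial-Time Bounds for All Batch Sizes}

The best bound in Theorem~\ref{thm:main} comes from the largest batches, for which the running time is exponential. We now ask what large batches give in polynomial time. We need one more direction. Put
\[
u=\int_0^1\nabla F(tx)\,dt,\qquad v=\int_0^1\nabla F\big(tx+(1-t)\one_X\big)\,dt .
\]
Choose $t\in[0,1]$ uniformly, and let $z$ be $tx$ or $tx+(1-t)\one_X$ with equal probability. Let $W$ contain each $i$ independently with probability $z_i$. The \emph{two-sided direction} $G_i(x)=\varrho_i(W\setminus\{i\})$ has mean $(u+v)/2$.

\begin{proposition}\label{prop:two}
For all $x\in[0,1]^X$ and $B\subseteq X$,
\[
F(x)+\Big\langle\frac{u+v}2,\one_B-x\Big\rangle\ge\frac{f(B)+f^*(B)}2 .
\]
\end{proposition}

\begin{proof}
The point $tx+(1-t)\one_B$ lies coordinatewise between $tx$ and $tx+(1-t)\one_X$. Integrating $\nabla F$ along the segment from $x$ to $\one_B$ therefore gives
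\[
f(B)-F(x)\le\sum_{i\in B}(1-x_i)u_i-\sum_{i\notin B}x_iv_i .
\]
Next, let $z$ move along the segments from $0$ to $x$ and from $x$ to $\one_X$. The coordinatewise maximum $z\vee\one_{X\setminus B}$ moves from $\one_{X\setminus B}$ to $\one_X$, so
\[
f^*(B)=\sum_{i\in B}\int\partial_iF(z\vee\one_{X\setminus B})\,dz_i\le\sum_{i\in B}\int\partial_iF(z)\,dz_i=\sum_{i\in B}\big(x_iu_i+(1-x_i)v_i\big).
\]
Because $F(x)=\langle u,x\rangle$, this means that
\[
f^*(B)-F(x)\le\sum_{i\in B}(1-x_i)v_i-\sum_{i\notin B}x_iu_i .
\]
Average the first and last inequalities.
\end{proof}

Define
\[
\beta(c)=\begin{cases}1-c/2,&0\le c\le1/2,\\ \psi(1-c)=1-c^{1/(1-c)},&1/2\le c\le1,\end{cases}
\]
with $\beta(1)=1-1/e$. By Appendix~\ref{app:convex}, $\psi$ is increasing and convex. In particular, $\beta$ is decreasing.

\begin{theorem}\label{thm:poly}
For every matroid, every polymatroid set function, and every $\eps>0$, a randomized strategy with running time $\mathrm{poly}(n,1/\eps)$ achieves the ratio $\beta(c_O)-\eps$. It therefore achieves $\beta(c_k)-\eps$ for all $1\le k\le K$ simultaneously.
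\end{theorem}

\begin{proof}
For $p\in[0,1/2]$, write the tangent to $\psi$ at $p$ as $x\mapsto\alpha_p+\gamma_px$. Then $\gamma_p\ge0$. By convexity, the tangent lies below $\psi$, so \eqref{eq:adm} holds with $H=\emptyset$, and $\alpha_p+\gamma_p\le\psi(1)=1$. Also,
\[
\alpha_p+\gamma_p/2\ge\psi(p)>1/2\ge(\alpha_p+\gamma_p)/2 .
\]
Hence $\alpha_p>0$ and $\psi'(p)=\gamma_p\le1$.

Set $\delta=\eps/2$. Run the ascent along the two-sided direction. Also run it along the arrival direction with parameters $(\alpha_p,\gamma_p,\emptyset)$ for every multiple $p$ of $\delta$ in $[0,1/2]$. Return the best set.

By Lemma~\ref{lem:ascent} and Proposition~\ref{prop:two}, the first run achieves $1-c_O/2-\delta$. If $c_O\ge1/2$, take the largest grid point $p\le1-c_O$. By Lemma~\ref{lem:ascent} and Proposition~\ref{prop:key}, its run achieves
\[
\alpha_p+\gamma_p(1-c_O)-\delta\ge\psi(p)-\delta\ge\psi(1-c_O)-2\delta.\qedhere
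\]
\end{proof}

\begin{remark}
The line $(1+x)/2$ meets the convex function $\psi$ at $1/2$ and $1$, so it lies below $\psi$ on $[0,1/2]$. Thus $\beta(c)\ge\max\{1-c/2,\,1-1/e\}>1/(1+c)$ for all $c\in(0,1]$. The harmonic bound is therefore improved for every batch size without any search over batches.
\end{remark}

\subsection{Tightness of the Bounds}

We use the standard method of hiding a random optimal set \cite{NW,V13}. Since we must also control batched curvature, we construct the objective explicitly.

\begin{theorem}\label{thm:lower}
Fix $c\in(0,1]$ and $\eps>0$. For infinitely many $K$, each of the following tasks requires $2^{\Omega(K)}$ value queries. This holds for randomized algorithms, and for uniform matroids of rank $K$ on $O(K)$ elements. The implied constants depend on $c$ and $\eps$.
\begin{itemize}
\item[a.] Achieving the ratio $1-c/e+\eps$ on all instances with $c_1\le c$.
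\item[b.] Achieving the ratio $\beta(c)+\eps$ on all instances with $c_O\le c$.
\item[c.] Achieving the ratio $1-\frac c{2(1+c)}+\eps$ on all instances with $c_K\le c$.
\end{itemize}
\end{theorem}

The threshold in statement a is due to \cite{SVW}. We include it because it follows from the same construction.

\begin{proof}
Fix a rational $p\in(0,1/2]$, and put $q=1/p$. On $[0,1]^2$, define
\[
\Phi(s,r)=\begin{cases}1-(1-s)(1-r)^{q-1},&s\ge r,\\ 1-p(1-s)^q-(1-p)(1-r)^q,&s\le r.\end{cases}
\]
For integer $q$, the first branch comes from the coverage example in \cite{FSS,V13}. The second branch serves to keep the batched curvature small. The partial derivatives are
\[
\Phi_s=(1-\min\{s,r\})^{q-1},\qquad \Phi_r=(q-1)(1-\max\{s,r\})(1-r)^{q-2}.
\]
As $q\ge2$, they are continuous, nonnegative, and nonincreasing in both variables. Moreover, since $p(q-1)=1-p$,
\begin{equation}\label{eq:dir}
0\le(1-p)\Phi_s-p\Phi_r\le1,
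\end{equation}
with equality on the left when $s=r$.

We flatten $\Phi$ near the diagonal. For $\eta\in(0,1)$, put
\[
d=\max\{-\eta,\min\{\eta,s-r\}\},\qquad \pi(s,r)=\big(s-(1-p)d,\ r+pd\big),\qquad \Psi=\Phi\circ\pi .
\]
Let $w=ps+(1-p)r$. The point $\pi(s,r)$ lies on the segment from $(s,r)$ to $(w,w)$, and it equals $(w,w)$ in the band $|s-r|\le\eta$. Both of its coordinates are nondecreasing in $s$ and $r$.

We have $\nabla\Psi=(\nabla\Phi)\circ\pi$. Outside the band, this holds because $\pi$ is locally a translation. Inside, it follows from the equality case of \eqref{eq:dir}. So $\nabla\Psi$ is continuous, nonnegative, and nonincreasing, and $\Psi$ also satisfies \eqref{eq:dir}. Inequality \eqref{eq:dir} further gives $|\Psi-\Phi|\le\eta$.

Let $K=pn$ and $\theta\in(0,1]$. For a $K$-element set $O$, define
\[
f^O(A)=\theta\,\Psi(s,r)+(1-\theta)\frac{|A|}K,\qquad s=\frac{|A\cap O|}K,\quad r=\frac{|A\setminus O|}{n-K}.
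\]
By the properties of $\nabla\Psi$ and $\Psi(0,0)=0$, this is a polymatroid set function. Here $w=|A|/n$. By \eqref{eq:dir}, $\Psi$ is nondecreasing in $s$ along the line $w=p$. Hence $O$ is optimal for the uniform matroid of rank $K$, and $1-\eta\le f^O(O)\le1$.

Choose $O$ uniformly at random. For a fixed set $A$, we have $s-w=(1-p)(s-r)$. Hoeffding's inequality for sampling without replacement \cite{Hoe} gives $\Pr(|s-r|>\eta)\le2e^{-\eta^2K/2}$. Outside this event, $f^O(A)$ equals
\[
\bar f(A)=\theta\big(1-(1-|A|/n)^q\big)+(1-\theta)|A|/K,
\]
which does not depend on $O$.

Consider an algorithm with at most $e^{\eta^2K/4}$ queries. Fix its random choices and run it on $\bar f$. By a union bound, with probability $1-o(1)$ the functions $f^O$ and $\bar f$ agree on all of its queries and on its output. In that event, it returns the same set for $f^O$, and this set has value at most $1-\theta(1-p)^{1/p}$. Averaging over the random choices shows that, for some $O$, its ratio is at most
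\begin{equation}\label{eq:hard}
\frac{1-\theta(1-p)^{1/p}+o(1)}{1-\eta}.
\end{equation}
In each case below, we choose $p$ and $\theta$, then take $\eta$ small and $K$ large.

For a, each singleton has value at most $1/K$, and each increment of a new element is at least $(1-\theta)/K$. So $c_1\le\theta$. Take $\theta=c$ and $p$ small.

For b, we have $\Psi(1,1)=1$, $\Psi(1,0)\le1$, and $\Psi(0,1)\le1-p+\eta$. Therefore
\[
c_O=\frac{\theta\big(\Psi(1,0)+\Psi(0,1)-1\big)}{f^O(O)}\le\frac{\theta(1-p+\eta)}{1-\eta}.
\]
If $c\le1/2$, take $p=1/2$ and $\theta$ slightly below $2c$. If $c>1/2$, take $\theta=1$ and $p$ slightly above $1-c$. For small $\eta$, we then have $c_O\le c$, and \eqref{eq:hard} is less than $\beta(c)+\eps$.

For c, take $p=1/2$. A $K$-element set $A$ has $s+r=1$, and its complement has coordinates $(r,s)$. Their images under $\pi$ are $(s',r')$ and $(r',s')$, with $s'+r'=1$. The two values of $\Phi$ are $1-s'r'$ and $1-(s'^2+r'^2)/2$, in some order. Their sum is $3/2$, and each is at least $1/2$. Thus
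\[
f^O(A)-(f^O)^*(A)=\theta/2\qquad\text{and}\qquad f^O(A)\ge1-\theta/2,
\]
so $c_K\le\theta/(2-\theta)$. Taking $\theta=2c/(1+c)$ in \eqref{eq:hard} completes the proof.
\end{proof}

\begin{remark}
Since $c_k\le c_1$, statement a shows that the ratio in Theorem~\ref{thm:main} is optimal for every fixed $k$. Statement b shows that Theorem~\ref{thm:poly} is optimal as a function of $c_O$.
\end{remark}

\begin{remark}
For $0<c<e/2-1$, we have $\frac c{2(1+c)}>\frac ce$. At $c=1/6$, the difference exceeds $1/100$. By statement c with $k=K$ and $n=2k$, achieving $1-c_k/e-1/100$ requires $2^{\Omega(k)}$ queries. Hence, for fixed $\eps\le1/100$, the time $2^{O(k)}\mathrm{poly}(n)$ in Theorem~\ref{thm:main} cannot be reduced to $2^{o(k)}\mathrm{poly}(n)$.
\end{remark}

\section{Examples}\label{sec:ex}

The first example shows the gain over total curvature. The second shows that the batched greedy strategy cannot attain our bounds.

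\subsection{Redundant Sensors}

Suppose that $n$ sensors report bits, distributed uniformly subject to one parity check on all of them. The entropy of the readings in $A$ is $\min\{|A|,n-1\}$. Let $f_0(A)$ be the weight of the targets covered by $A$, where each sensor covers weight at most $1$ and each target is covered by at least two sensors. Consider
\[
f(A)=\theta f_0(A)+(1-\theta)\min\{|A|,n-1\},\qquad 0<\theta<1,
\]
under any matroid constraint without loops.

Every $f^*(\{i\})$ is zero. So $c_1=1$, and the additive part used in \cite{SVW} vanishes. On the other hand, $f(I)\le k$ and $f^*(I)\ge(1-\theta)(k-1)$ for $|I|=k$, so $c_k\le\theta+(1-\theta)/k$. For $\theta=0.1$ and $k=10\le K$, we get $c_k\le0.19$. Ignoring $\eps$, Theorem~\ref{thm:svw} gives $0.632$. With the estimate $0.19$, the harmonic bound gives $0.840$ and Theorem~\ref{thm:main} gives $0.930$.

\subsection{Coverage under a Partition Matroid}

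We replicate an instance of the kind used to show tightness for $k=1$ in \cite{CC}. Fix $c\in(0,1)$ and $M\ge2$, and let $w_j=(1-c)^j$. Take disjoint regions $s_0,\dots,s_{M-1}$ of areas $w_0,\dots,w_{M-1}$. Let $o_0$ be a separate region of area $1$. For $1\le j<M$, let $o_j$ consist of a part of $s_{j-1}$ of area $cw_{j-1}$ and a separate region of area $w_j$.

Make $k$ disjoint copies of this system, and let $f$ be the area covered. In each copy, at most one of $s_j,o_j$ may be chosen for each $j$. Every region has at least a fraction $1-c$ of its area to itself, so $c_k\le c_1\le c$. The $k$ copies of $s_0$ show that $c_k=c$.

Once all copies of $s_0,\dots,s_{j-1}$ are chosen, no feasible element gains more than $w_j$. The $k$-batch greedy strategy may therefore choose the copies of $s_j$ next. Comparing its output with the set of all copies of the $o_j$, its ratio is at most
\[
\frac{\sum_{j<M}w_j}{1+\sum_{j<M-1}w_j},
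\]
which tends to $1/(1+c_k)$ as $M\to\infty$.

\section{Perspectives and Open Problems}\label{sec:open}

We have determined the optimal polynomial-time ratio in terms of $c_O$, and in terms of $c_k$ when $k$ is fixed or $k=o(K)$. We have not determined it in terms of $c_K$. For $c_K\le c$, it lies between $\beta(c)$ and $\min\{1-c/e,\,1-c/(2+2c)\}$. It is therefore $1-c/2+O(c^2)$ for small $c$. It would be interesting to know how the coefficient of $c$ moves from $1/e$ to $1/2$ as $k/K$ grows.

We have not optimized the dependence on $\eps$ in Theorem~\ref{thm:main}. Our strategies also evaluate $f$ on dependent sets. For $k=1$, this can be avoided \cite{PA26}, and we do not know whether the same is true for larger batches.

\section{Conclusions}

Total $k$-batch curvature supports the ratio $1-c_k/e-\eps$ on every matroid, in time $2^{O(k)}\mathrm{poly}(n)$ for fixed $\eps$. Both the ratio and the exponential dependence on $k$ are optimal. This improves the harmonic bound of \cite{LZCP} and the total curvature bound of \cite{SVW}. With one enumerated batch, it also improves the exponential bound of \cite{LZCP} for $k<K$, without requiring a uniform matroid. In polynomial time, the curvature of a single optimal batch already yields the tight ratio $\beta(c_O)$.

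\appendix

\section{Comparison with the Exponential Bound}\label{app:compare}

Write $c=c_k>0$, $L=l+1\ge2$, and $\mu=m/k\in(0,1]$. Denote \eqref{eq:oldexp} by $b$. We show that $1-b>(c/e)(1-h/K)$.

Suppose that $K\ge2k$, so that $h=k$. Since $b$ increases with $\mu$, we have $b\le\frac1L\sum_{j=0}^{L-1}(1-c/L)^j$. The right side is convex in $c$. It equals $1$ at $c=0$ and $1-(1-1/L)^L$ at $c=1$. Using $(1-1/L)^{L-1}>1/e$ and $K\le kL$, we get
\[
1-b\ge c\Big(1-\frac1L\Big)^L>\frac ce\Big(1-\frac1L\Big)\ge\frac ce\Big(1-\frac kK\Big).
\]
If $k<K<2k$, then $L=2$ and $1-h/K=1/(1+\mu)$. In this case,
\[
1-b=\frac{1-\mu}2+\frac{c\mu}4\ge\frac{c(2-\mu)}4\ge\frac c{2(1+\mu)}>\frac c{e(1+\mu)} .
\]

\section{Convexity of $\psi$}\label{app:convex}

On $[0,1)$, we have $\psi=1-e^{-\phi}$ with $\phi(x)=\sum_{j\ge0}x^j/(j+1)$. Thus $\psi$ is increasing, and $\psi''=(\phi''-\phi'^2)e^{-\phi}$. The coefficient of $x^j$ in $\phi'^2$ is
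\[
\sum_{i=0}^j\frac{i+1}{i+2}\cdot\frac{j-i+1}{j-i+2}\le(j+1)\frac{j+2}{j+3},
\]
and the right side is the coefficient of $x^j$ in $\phi''$. Hence $\psi''\ge0$ on $[0,1)$. By continuity, $\psi$ is convex on $[0,1]$.

\end{document}
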